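# CLEARING DENOMINATORS IN MATRIX CUTS FOR PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Schrijver strengthened their cut operator $N$ by requiring positive semidefiniteness, which gives $N_+$, and also by allowing division by a positive affine function, which gives $\hat N$. It is shown that for packing problems the first device does nearly everything that the second can do. If $P$ is a compact, convex, down-monotone subset of the unit cube, then $N_+^m(P)\subseteq(1+\varepsilon)\hat N^r(P)$ with $m=O(r^3\varepsilon^{-2}\log(r/\varepsilon))$, whatever the dimension.

It follows that if a bound for a packing problem has a branch-and-bound proof, or a tree-like semidefinite proof, with $s$ leaves, then $N_+$ attains it within a factor $1+\varepsilon$ in a number of rounds polynomial in $\log s$ and $1/\varepsilon$.

For positive semidefinite set-functions (and hence for the Lasserre hierarchy), level $O((r/\varepsilon)\log^2(r/\varepsilon))$ suffices on the same bodies, even against $r$ rounds that use division and semidefiniteness together. This is best possible up to the logarithmic factor.

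**Key words.** matrix cut, packing problem, stable set polytope, branch-and-bound, sum of squares

**AMS subject classifications.** 90C10, 90C22, 90C27, 03F20

**0. Introduction.** An inequality for the 0–1 points of a convex set is often easier to prove after it has been multiplied by something. The operator $N$ of Lovász and Schrijver [14] multiplies the known constraints by $x_i$ and $1-x_i$, replaces $x_i^2$ by $x_i$, and keeps those nonnegative combinations that come out linear. Two of their ways of going further concern us here.

—*Squares.* Squares of affine functions may be added to the combination. The resulting operator $N_+$ preserves polynomial time separability and has been studied extensively.

—*Denominators.* If the combination equals $vw$, where $v$ and $w$ are affine and $v$ is positive on the cube, one may conclude that $w\ge0$. This gives the operator $\hat N$ of [14, § 1.d]. Its algorithmic status was left open there, and it has received little attention since.

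The two devices look unrelated, but they have similar effects. Under suitable hypotheses, each passes in one step from the validity of an inequality on all faces $x_i=1$ to its validity everywhere [14, Lemmas 1.5 and 1.9]. We ask how far this resemblance goes: *can squares do whatever denominators can?*

Taken literally, they cannot. One round of $\hat N$ turns $\sum x_i\ge\frac12$ into $\sum x_i\ge1$, whereas $N_+$ needs $n$ rounds (Cook and Dash [4]; see also Goemans and Tunçel [10]). We show that they can, up to a factor $1+\varepsilon$, when the convex set is down-monotone. A round of $\hat N$ is then matched by $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds of $N_+$, in every dimension. So any fixed number of rounds of $\hat N$ can be replaced by a polynomial time separable relaxation that is at least as tight, apart from this factor.

The difficulty is that the coefficients of a denominator may spread over arbitrarily many orders of magnitude. A single division can therefore carry out a whole chain of branchings. We treat coordinates of nearby orders by the Cauchy–Schwarz inequality, and coordinates of distant orders by conditioning.

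The closest earlier results concern Gomory–Chvátal cuts. Mastrolilli [15] showed that level $O(r/\varepsilon)$ of the Lasserre hierarchy approximates the $r$th closure of a packing polytope, and Eisenbrand, Fiorini, Rohwedder, and Wei [8] obtained polyhedral approximations. Both use the fact that rounding hardly changes an integral inequality with a large right-hand side; division has no such property. Conditioning on large items, which we use in one lemma, comes from the work on the knapsack problem by Karlin, Mathieu, and Nguyen [11] and by Chlamtáč, Friggstad, and Georgiou [3]. The operator $\hat N$ is also akin to the verification closures of Dey and Pokutta [6], which involve rounding as well and are not covered here.

Section 1 contains the comparison of $N_+$ with $\hat N$. In § 2 we apply it to proof trees and to stable sets, and give examples that show its limits. In § 3 we replace the iteration of $N_+$ by a single semidefinite set-function, and obtain a nearly optimal bound by a different argument.

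**1. Matrix cuts with denominators.** We work in the cube $[0,1]^V$, where $V=\{1,\dots,n\}$, rather than with homogeneous cones. All polynomials are reduced modulo $x_i^2=x_i$, and all constants hidden in $O(\cdot)$ are absolute.

**1.a. The operators.** A *literal* is one of the functions $x_i$, $1-x_i$. For a compact convex set $P\subseteq[0,1]^V$, let $C(P)$ be the convex cone generated by the affine functions that are nonnegative on $P$ and by their products with literals. Adding the squares of affine functions as generators gives $C_+(P)$.

Let $M(P)$ be the set of linear functionals $E$ on polynomials of degree at most 2 that are nonnegative on $C(P)$ and have $E[1]=1$. Equivalently, $E[1]=1$ and, for every literal $\xi$, either $E$ vanishes on all affine multiples of $\xi$, or $E[\xi]>0$ and the *conditional point* $(E[\xi x_i]/E[\xi])_i$ lies in $P$.

A *denominator* is an affine function that is positive on the cube, that is, a positive constant plus a nonnegative combination of literals. Put

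$$N(P)=\{(E[x_i])_i: E\in M(P)\},\qquad \hat N(P)=\bigcap_v\{(E[vx_i]/E[v])_i:E\in M(P)\},$$

where $v$ runs over all denominators. Starting from $C_+(P)$, define $M_+(P)$, $N_+(P)$, and $\hat N_+(P)$ in the same way.

Each of the four operators $\Gamma$ is monotone and keeps all 0–1 points. Moreover,

$$\Gamma(P\cap F)=\Gamma(P)\cap F\quad\text{for every face } F \text{ of the cube},\tag{1}$$

and the left side may be computed within $F$. Indeed, if $E[v\xi]=0$ for a literal $\xi$, then $E[\xi]=0$, and so $\xi$ vanishes at every conditional point. We write $P_T=\{x\in P:x_i=1\text{ for }i\in T\}$, $P_i=P_{\{i\}}$, and $P^t=N_+^t(P)$.

An affine function $w$ is a *quotient cut* of $P$ if $vw\in C(P)$ for some denominator $v$. It is a *semidefinite quotient cut* if $vw\in C_+(P)$ for some denominator $v$.

**1.b. Packing bodies.** A *packing body* is a nonempty compact convex set $P\subseteq[0,1]^V$ such that $0\le y\le x\in P$ implies $y\in P$. A nonempty $P_T$ is then a packing body in the coordinates outside $T$.

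A *weighting* is a linear function $A=\sum a_ix_i$ with all $a_i\ge0$. We write $A\preceq B$ if $B-A$ is a weighting. For a polynomial $f$, the *restriction* $f_S$ is obtained by setting the variables outside $S$ to zero.

If $P$ is a packing body, restriction maps each of $C(P)$ and $C_+(P)$ into itself. By averaging over a random $S$, so does the linear map $D_\theta$ that multiplies every reduced monomial of degree $j$ by $\theta^j$, where $0<\theta<1$.

LEMMA 1.1. *Let $P$ be a packing body. Then $\hat N(P)$ is the set of $x\ge0$ that satisfy $A(x)\le1$ for every weighting $A$ such that $1-A$ is a quotient cut. The same holds for $\hat N_+(P)$ and semidefinite quotient cuts. These two sets, as well as $N_+(P)$, are packing bodies.*

*Proof.* Quotient cuts are clearly nonnegative on $\hat N(P)$. If $y\notin\hat N(P)$, then strict separation gives $v$ and $w$ with $w(y)<0$ and $E[vw]>0$ for all $E\in M(P)$. Every nonzero functional that is nonnegative on $C(P)$ is a positive multiple of a member of $M(P)$. Hence $vw$ is an interior point of $C(P)$.

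Restrict to the variables with a negative coefficient in $w$. This gives a quotient cut $b-A$, which is still negative at $y$ if $y\ge0$. We have $b\ge0$ because $0\in P$. Increase $b$ slightly and divide by it. The argument is the same for $\hat N_+$, and, with $v=1$, for $N_+$. □

The next lemma keeps the decreasing part of a denominator away from zero.

LEMMA 1.2. *Let $b-A$ be a quotient cut of a packing body, where $A$ is a weighting with all $a_i\le\alpha$, and let $0<\theta<1$. Then $b+\alpha-\theta A$ is a quotient cut with a denominator $u+g$ of the form*

$$g=\sum g_ix_i,\quad u=1-\sum\mu_ix_i,\quad g_i,\mu_i\ge0,\quad g_i\mu_i=0,\quad \sum\mu_i\le\theta.\tag{2}$$

*The same holds for semidefinite quotient cuts.*

*Proof.* Scale the given denominator to $v=1+\sum v_ix_i$. Its negative coefficients have absolute sum less than 1, so $v(\theta x)$ has the form (2). Now

$$D_\theta\big(v(b-A)\big)=v(\theta x)(b-\theta A)-\theta(1-\theta)\sum v_ia_ix_i .$$

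On the cube, the last term (with its sign) is at most $(1-\theta)\alpha\le\alpha v(\theta x)$. Replacing it by $\alpha v(\theta x)$ keeps us in the cone. □

Given $g$, a weighting $A$, and $\lambda\ge0$, put

$$A^{(\lambda)}=\sum_i\max(a_i-\lambda g_i,0)\,x_i,\qquad S(\lambda)=\{i:a_i>\lambda g_i\}.$$

Then $A^{(\lambda)}\preceq A_{S(\lambda)}$, and $\frac{d}{d\lambda}A^{(\lambda)}=-g_{S(\lambda)}$ for all but finitely many $\lambda$. Integrating along this path shows that one round of $N_+$ already comes within a constant factor of $\hat N_+$.

LEMMA 1.3. *If $A$ is a weighting and $1-A$ is a semidefinite quotient cut of a packing body $P$, then $A\le17$ on $N_+(P)$.*

*Proof.* If $a_i>1$, then the $i$th unit vector is not in $P$, so $P_i=\emptyset$ and $x_i=0$ on $N_+(P)$. We may therefore assume that all $a_i\le1$. Put $B=A/4$. Lemma 1.2 with $\theta=\frac12$ gives $(u+g)(1-B)\in C_+(P)$. Adding $(1-u)+(u-\frac12)B$, we get $1-\frac12B+g(1-B)\in C_+(P)$.

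Restrict this to the support $S(\lambda)$ of $B^{(\lambda)}$. For $E\in M_+(P)$ and $0\le\lambda\le1$ it follows that

$$E\big[1-\tfrac12B^{(1)}+g_{S(\lambda)}(1-B^{(\lambda)})\big]\ge0 .$$

Put $\Delta=B-B^{(1)}$ and $d=E[\Delta]$. The last term in the brackets integrates over $[0,1]$ to $\frac12\Delta(2-\Delta-2B^{(1)})$. Since $E[\Delta^2]\ge d^2$ and $E[\Delta B^{(1)}]\ge0$, we obtain $E[B^{(1)}]\le2+2d-d^2$. Thus $E[B]\le2+3d-d^2\le17/4$. □

We must also know that the errors of successive rounds merely multiply.

LEMMA 1.4. *Let $\Gamma$ be a composition of the operators above, and let $0<\theta<1$. Suppose that $\theta N_+^m(K)\subseteq\Gamma(K)$ for all packing bodies $K$ in at most $n$ coordinates. Then $\theta^rN_+^{mr}(P)\subseteq\Gamma^r(P)$ for every packing body $P\subseteq[0,1]^V$.*

*Proof.* Let $\Sigma(K)$ be the convex hull of the points obtained as follows: take $T\subseteq V$ and $x\in K_T$, and multiply the coordinates of $x$ outside $T$ by $\theta$. The set of these points is closed under setting a coordinate to zero, so $\Sigma(K)$ is a packing body. It contains $\theta K$. The hypothesis, applied to every $K_T$, gives $\Sigma N_+^m(K)\subseteq\Gamma(K)$.

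We claim that $\Sigma N_+(K)\subseteq N_+\Sigma(K)$. By (1) it suffices to consider $T=\emptyset$. Let $E\in M_+(K)$ have conditional points $y^1$ and $y^0$ given $x_i$ and $1-x_i$ (omit either one if undefined). The functional $E\circ D_\theta$ is nonnegative on squares. Its conditional point given $x_i$ is $y^1$ with all coordinates but the $i$th multiplied by $\theta$. Its conditional point given $1-x_i$ is nonnegative and dominated by a convex combination of $\theta y^0$ and $\theta y^1$. Hence $E\circ D_\theta\in M_+(\Sigma(K))$, which proves the claim. Therefore

$$\theta^rN_+^{mr}(P)\subseteq\Sigma^rN_+^{mr}(P)\subseteq(\Sigma N_+^m)^r(P)\subseteq\Gamma^r(P).\qquad\square$$

**1.c. Two rules for $N_+$.** In Lemmas 1.5–1.8 we assume that $0<\varepsilon\le1/100$, that $P$ is a packing body, and that $A$ is a weighting with $A\le17$ on $P$.

Both rules rest on one observation. If $\Psi\preceq\Phi$ are weightings, $\Phi\le\phi$ on a compact convex set $K$, and $E\in M_+(K)$, then

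$$E[\Psi(\phi-\Phi)]\le E[\Phi(\phi-\Phi)]\le E[\Phi]\,(\phi-E[\Phi]).\tag{3}$$

LEMMA 1.5. *Let $H=\{i:a_i>\varepsilon\}$. Suppose that $A-A_{H\setminus T}\le\beta$ on $P_T$ for every $T\subseteq H$. Then $(1-\varepsilon)A\le\beta+\varepsilon$ on $P^t$ for some $t=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

*Proof.* Put $\Phi_T=A-\varepsilon A_{H\setminus T}$. Let $\phi_t\le17$ be the maximum of $\Phi_T(x)$ over $T\subseteq H$ and $x\in P^t_T$. For $t\ge1$, let $T$ and $E\in M_+(P_T^{t-1})$ attain $\phi_t$.

For $j\in H\setminus T$ we have $\Phi_T=\Phi_{T\cup\{j\}}-\varepsilon a_j\le\phi_{t-1}-\varepsilon^2$ on $P^{t-1}_{T\cup\{j\}}$. Hence $E[x_j(\phi_{t-1}-\Phi_T)]\ge\varepsilon^2E[x_j]$. Apply (3) with $\Psi=(1-\varepsilon)A_{H\setminus T}$. The hypothesis gives $E[\Psi]\ge\phi_t-\beta$, and so

$$\varepsilon^2(\phi_t-\beta)\le17(\phi_{t-1}-\phi_t).$$

Thus $\phi_t-\beta\le17(1+\varepsilon^2/17)^{-t}$. Finally, $(1-\varepsilon)A\preceq\Phi_\emptyset$. □

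The second rule may be compared with [14, Lemma 1.5]. On the face $x_i=1$ it asks for a bound only on the part of $A$ that starts at $i$, and it tolerates errors that are small on average.

LEMMA 1.6. *Let $0\le p\le n$, and suppose that $A_{>p}\le\beta$ on $P$. For $i\le p$, let $R_i\preceq A_{\ge i}$ be a weighting such that $A_{\ge i}-R_i\le\beta$ on $P_i$. Suppose also that*

$$\sum_{i\le p}a_iE[x_iR_i]\le\varepsilon^3/4\quad\text{for all }E\in M_+(P).\tag{4}$$

*Then $(1-\varepsilon)A\le\beta+\varepsilon$ on $P^t$ for some $t=O(\varepsilon^{-2})$.*

*Proof.* For $i\le p$ let $F_i$ be the face $x_i=1$. Let $F_{p+1}$ be the whole cube, and let $R_{p+1}=0$. Put $\Phi_i=A-R_i-\varepsilon A_{<i}$. Let $\phi_t=\beta+y_t$ be the maximum of $\Phi_i(x)$ over $i\le p+1$ and $x\in P^t\cap F_i$.

Suppose that $t\ge1$ and $y_t\ge\varepsilon$. Let $i$ and $E\in M_+(P^{t-1}\cap F_i)$ attain $\phi_t$. For $j<i$,

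$$E[x_j(\phi_{t-1}-\Phi_i)]\ge E[x_j(\Phi_j-\Phi_i)]\ge E[x_j(\varepsilon A_{[j,i)}-R_j)].$$

Multiply by $a_j$ and sum, using $\sum_{j<i}a_jE[x_jA_{[j,i)}]\ge\frac12E[A_{<i}^2]\ge\frac12E[A_{<i}]^2$. Then apply (3) with $\Psi=(1-\varepsilon)A_{<i}$, for which $E[\Psi]\ge y_t$. The result is

$$17(y_{t-1}-y_t)\ge\varepsilon y_t^2/2-\varepsilon^3/4\ge\varepsilon y_t^2/4 .$$

Since $\varepsilon y_t\le1$, this implies $1/y_t-1/y_{t-1}\ge\varepsilon/69$. So $y_t<\varepsilon$ for $t>69/\varepsilon^2$. Finally, $(1-\varepsilon)A\preceq\Phi_{p+1}$. □

**1.d. Clearing the denominator.** In the next two lemmas we assume in addition that all $a_i$ are positive, that $0<b\le2$, and that

$$(u+g)(b-A)\in C_+(P),\quad\text{where (2) holds with }\theta=1-\varepsilon.\tag{5}$$

The first lemma bounds $A^{(\lambda)}$ for one large $\lambda$, and then lowers $\lambda$ with no loss in the bound.

LEMMA 1.7. (a) *For $\Lambda=68/\varepsilon^2$ and some $t=O(\varepsilon^{-2})$, we have $A^{(\Lambda)}\le b+\varepsilon$ on $P^t$.*

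(b) *Let $K\subseteq P$ be compact and convex, let $\beta\ge b+\varepsilon$, and let $\lambda'=(1+\kappa)\lambda$, where $\lambda>0$ and $\kappa=\varepsilon^2/300$. If $A^{(\lambda')}\le\beta$ on $K$, then $A^{(\lambda)}\le\beta$ on $N_+(K)$.*

*Part* (b) *holds even if some $a_i$ vanish.*

*Proof.* (a) Let $S=S(\Lambda)$ and $E\in M_+(P^{t-1})$. Since $g_S\preceq A/\Lambda$, we have $E[g_S(b-A_S)]\le34/\Lambda=\varepsilon^2/2$. Restricting (5) to $S$ gives $E[u_S(b-A_S)]\ge-\varepsilon^2/2$. If the maximum $\phi$ of $A_S$ on $P^{t-1}$ is at least $b+\varepsilon$, then

$$\phi-E[A_S]\ge E[u_S(\phi-A_S)]\ge\varepsilon(\phi-b)-\varepsilon^2/2\ge\varepsilon^2/2 .$$

So the maximum falls by at least $\varepsilon^2/2$ per round until it is below $b+\varepsilon$.

(b) We may assume $\beta\le17$. Put $Z=\beta-A^{(\lambda')}$ and $\Delta=A^{(\lambda)}-A^{(\lambda')}\preceq\kappa A$. If the conclusion fails, then some $E\in M_+(K)$ has

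$$0\le E[Z]<d:=E[\Delta]\le17\kappa<\varepsilon^2 .$$

Let $\lambda\le\tau\le\lambda'$ and $S=S(\tau)$. On the cube, $b-A_S\le Z-\varepsilon$. Restricting (5) therefore gives $E[(u_S+g_S)(Z-\varepsilon)]\ge0$. But $E[u_S(Z-\varepsilon)]\le E[Z]-\varepsilon^2<0$, and hence $E[g_S(Z-\varepsilon)]\ge0$. Integrating over $\tau$ yields $E[\Delta Z]\ge\varepsilon d$. On the other hand,

$$E[\Delta Z]^2\le E[\Delta^2]\,E[Z^2]\le17\kappa d\cdot\beta E[Z]\le289\kappa d^2<\varepsilon^2d^2,$$

a contradiction. □

Put $\lambda_i=a_i/g_i\in(0,\infty]$, and number the coordinates so that $\lambda_1\le\dots\le\lambda_n$. For $0<\delta<1$, let $p$ be the number of indices with $\lambda_i\le\delta$. For $i\le p$, let $J(i)=\{j:\lambda_j>\lambda_i/\delta\}$. These are the coordinates that come long after $i$.

LEMMA 1.8. *Suppose that either*

(a) *the product in* (5) *lies in $C(P)$, and $\delta=\varepsilon^3/240$; or*

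(b) *all $a_i\ge\varepsilon/n$, and $\delta=\varepsilon^2/(36n)$.*

*Then there are weightings $R_i\preceq A_{J(i)}$, $i\le p$, that satisfy* (4) *and have $A_{J(i)}-R_i\le b+\varepsilon$ on $P^1_i$.*

*Proof.* (a) Write

$$(u+g)(b-A)=\sum_ix_i\Big(s_i-\sum_{j\ne i}c_{ij}x_j\Big)+\sum_i(1-x_i)\Big(s'_i-\sum_{j\ne i}c'_{ij}x_j\Big),$$

where the brackets of the first sum are nonnegative on $P_i$ and those of the second on $P$. By down-monotonicity, a bracket stays nonnegative when a term with negative $c_{ij}$ or $c'_{ij}$ is deleted. Positive multiples of $(1-x_i)x_j$ can be moved to the first sum, so we may assume that all $c'_{ij}\ge0$. With $c^+_{ij}=\max(c_{ij},0)$, we also have $\sum_jc^+_{ij}x_j\le s_i$ on $P_i$.

Evaluation at 0 gives $\sum s_i'=b$. Hence the numbers $h_i=s'_i+\sum_jc'_{ji}\ge0$ satisfy $\sum h_ix_i\le2b\le4$ on $P$. Evaluation at the unit vectors, and comparison of the coefficients of $x_ix_j$, give

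$$s_i\le bg_i+h_i\quad(i\in V),\qquad c^+_{ij}+c^+_{ji}\ge g_ia_j-\mu_ja_i\quad(i\le p,\ j\ne i).\tag{6}$$

In the second inequality we used that $g_i>0$, and so $\mu_i=0$, for $i\le p$. Define $R_i$ by

$$A_{J(i)}-R_i=\frac{b}{b+h_i/g_i}\sum_{j\in J(i)}\min(a_j,c^+_{ij}/g_i)\,x_j .$$

On $P_i$ the sum on the right is at most $b+h_i/g_i$. Thus $A_{J(i)}-R_i\le b$ there, and by (6),

$$g_iR_i\le h_i+a_i+\sum_{j\in J(i)}c^+_{ji}x_j\quad\text{on }P_i .$$

If $i\le p$ and $j\in J(i)$, then $\lambda_i\le\delta\min(1,\lambda_j)$. Consequently, for $E\in M_+(P)$,

$$\begin{aligned}\sum_{i\le p}a_iE[x_iR_i]&\le\delta\sum_i(h_i+a_i)E[x_i]+\delta\sum_j\min(1,\lambda_j)\sum_{i\ne j}c^+_{ji}E[x_ix_j]\\&\le21\delta+\delta\sum_j(ba_j+h_j)E[x_j]\le59\delta<\varepsilon^3/4 .\end{aligned}$$

(b) Take $R_i=0$. Let $J=J(i)$, restrict (5) to $J\cup\{i\}$, and apply any $E\in M_+(P_i)$. This gives $0\le g_i(b-E[A_J])+b(1+E[g_J])$. Here $1\le\delta/\lambda_i$ and $E[g_J]\le17\delta/\lambda_i$. Hence $E[A_J]\le b+36\delta/a_i\le b+\varepsilon$. □

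We can now prove the main result.

THEOREM 1.9. *Let $P\subseteq[0,1]^n$ be a packing body, $r\ge1$, and $0<\varepsilon\le\frac12$. Then*

(a) $N_+^m(P)\subseteq(1+\varepsilon)\hat N^r(P)$ *for some* $m=O(r^3\varepsilon^{-2}\log(r/\varepsilon))$;

(b) $N_+^m(P)\subseteq(1+\varepsilon)\hat N_+^r(P)$ *for some* $m=O(r^3\varepsilon^{-2}\log(nr/\varepsilon))$.

*Proof.* By Lemma 1.4 it suffices to treat $r=1$ and small $\varepsilon$, with $1+O(\varepsilon)$ in place of $1+\varepsilon$; afterwards we replace $\varepsilon$ by a small multiple of $\varepsilon/r$. Choose $\delta$ as in the corresponding part of Lemma 1.8. Each step below takes $O(\varepsilon^{-2}\log(1/\delta))$ rounds.

(1) First assume (5), with $0<b\le2$ and $A\le17$ on $P$, and with the product in $C(P)$ in case (a). We derive $A\le b+O(\varepsilon)$. By (1) and down-monotonicity we may discard the coordinates with $a_i=0$. In case (b) we also discard those with $a_i<\varepsilon/n$, which contribute at most $\varepsilon$.

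Take the $R_i$ of Lemma 1.8. For $i\le p$, relation (5) also holds with $A-R_i$ in place of $A$, and

$$(A-R_i)^{(\lambda_i/\delta)}\preceq A_{J(i)}-R_i .$$

Apply Lemma 1.7(b) repeatedly to $A-R_i$, starting from $K=P_i^1$. We obtain $(A-R_i)^{(\varepsilon\lambda_i)}\le b+\varepsilon$ on $P_i^t$, with the same $t$ for all $i\le p$. For $j\ge i$ we have $\varepsilon\lambda_ig_j\le\varepsilon a_j$. Therefore $A_{\ge i}-R_i\le b+18\varepsilon$ on $P_i^t$.

Likewise, the two parts of Lemma 1.7 give $A^{(\varepsilon\delta)}\le b+\varepsilon$, and hence $A_{>p}\le b+18\varepsilon$, on $P^t$. Lemma 1.6, applied to $P^t$, completes this step.

(2) Now let $1-A$ be any of the cuts in Lemma 1.1. Replacing $P$ by $N_+(P)$, we may assume by Lemma 1.3 that $A\le17$ on $P$. Let $H=\{i:a_i>\varepsilon\}$, and consider $T\subseteq H$ with $P_T\ne\emptyset$. The incidence vector of $T$ lies in $P$, so $a(T):=\sum_{i\in T}a_i\le1$.

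Set the variables in $T$ to 1 and those in $H\setminus T$ to 0. This shows that $1-a(T)-A_{V\setminus H}$ is a cut of the same kind for $P_T$. Lemma 1.2, with $\alpha=\varepsilon$ and $\theta=1-\varepsilon$, brings it into the form required in the first step. Hence $A-A_{H\setminus T}\le1+O(\varepsilon)$ on $P_T^t$, for all $T$ at once. Lemma 1.5, applied to $P^t$, now gives $A\le1+O(\varepsilon)$. □

Weak separation passes from a convex set to its image under $N_+$ in polynomial time [14, Theorem 1.6]. So part (a) has the following consequence.

COROLLARY 1.10. *Fix $r$ and $\varepsilon$, and let a packing body $P$ be given by a weak separation oracle. Then weak separation can be done in polynomial time for a convex set that contains all 0–1 points of $P$ and is contained in $(1+\varepsilon)\hat N^r(P)$.*

The guarantee is one-sided. We obtain a relaxation that serves the same purpose as $\hat N^r(P)$, and make no claim about optimizing over $\hat N^r(P)$ itself.

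**2. Proof trees and stable sets.** Since a denominator can encode a chain of branchings, Theorem 1.9 has consequences in which $\hat N$ no longer appears.

**2.a. Size and number of rounds.** A *proof tree* over $P$ is a finite rooted tree in which every node $z$ carries an affine function $w_z$. Every node but the root also carries a multiplier $\xi_z$, which is a literal or the constant 1. Let $F_z$ be the face, possibly empty, on which all multipliers on the path from the root to $z$ equal 1. We require the following.

(i) If $z$ is a leaf, then $w_z\ge0$ on $P\cap F_z$.

(ii) Otherwise $w_z-\sum\xi_yw_y$, with $y$ running over the children of $z$, is a sum of squares of affine functions.

The tree *proves* $w\ge0$, where $w$ is the function at the root. Branch-and-bound with branching on variables is the special case in which all $w_z$ are equal and each inner node has two children with multipliers $x_i$ and $1-x_i$. Tree-like derivations by $N_+$, in which each derived inequality is used once and with one multiplier, are another special case.

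The next proof cuts a tree into paths, as in the bound of Ehrenfeucht and Haussler [7] on the rank of a decision tree. It uses [14, Lemma 1.8], which states that

$$N(K\cap\{w\le0\})=\emptyset\quad\text{implies}\quad w\ge0\text{ on }\hat N(K).\tag{7}$$

LEMMA 2.1. *Let $\Gamma(K)=\hat N(N_+(K))$. If the subtree at $z$ has fewer than $2^r$ leaves, then $w_z\ge0$ on $\Gamma^r(P)\cap F_z$.*

*Proof.* We use induction on $r$, the case $r=0$ being vacuous. Follow a path $z=z_0,\dots,z_l$ to a leaf, always passing to a child with the most leaves. Put $K=\Gamma^{r-1}(P)$. Every child $y$ off the path has fewer than $2^{r-1}$ leaves, so $w_y\ge0$ on $K\cap F_y$.

For $j<l$ let $G_j=F_{z_j}\cap\{\xi_{z_{j+1}}=0\}$, and let $G_l=F_{z_l}$. On the face $G_j$, the identities (ii) express $w_z$ as a sum of squares, of terms $\xi_yw_y$ with $y$ a child of one of $z_0,\dots,z_j$ off the path, and, if $j=l$, of $w_{z_l}$. Hence $w_z\ge0$ on $N_+(K)\cap G_j$.

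For $\eta>0$, the set $K'=N_+(K)\cap F_z\cap\{w_z\le-\eta\}$ therefore misses every $G_j$. If $E\in M(K')$, its conditional points show in turn that $E[1-\xi_{z_j}]=0$ for $j=1,\dots,l$. Then $(E[x_i])_i\in K'\cap G_l$, which is impossible. So $N(K')=\emptyset$. Apply (7) and (1), and let $\eta\to0$. □

THEOREM 2.2. *Let $P$ be a packing body, $A$ a weighting, and $0<\varepsilon\le\frac12$. Suppose that $A\le b$ has a proof tree over $P$ with $s$ leaves, and put $r=\lfloor\log_2s\rfloor+1$. Then $A\le(1+\varepsilon)b$ on $N_+^m(P)$ for some $m=O(r^3\varepsilon^{-2}\log(r/\varepsilon))$.*

*Proof.* Apply Theorem 1.9(a) to $N_+(K)$, for one round and with error $\varepsilon/(2r)$. This verifies the hypothesis of Lemma 1.4 for the operator $\Gamma$ of Lemma 2.1. Now combine these two lemmas. □

Conversely, an inequality that holds strictly on $N_+^m(P)$ has a proof tree with at most $(2n)^m$ leaves. Thus, for packing problems and up to a fixed factor $1+\varepsilon$ in the bound, the least size of a proof tree and the quantity $n^m$ are quasi-polynomially related.

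For comparison, Pitassi and Segerlind [16] convert a tree-like refutation of size $s$, for an arbitrary system, into $O(\sqrt{n\log s})$ rounds. Cornuéjols and Dubey [5] give packing problems on which small branch-and-bound trees outperform the Sherali–Adams hierarchy.

**2.b. Stable set polyhedra.** For a graph $G$ on $V$, the constraints $x_i+x_j\le1$ for its edges cut out of the cube a packing body $\mathrm{FRAC}(G)$. Its 0–1 points span the stable set polytope $\mathrm{STAB}(G)$. We write $N_+^t(G)$ for $N_+^t(\mathrm{FRAC}(G))$, and similarly for the other operators.

The following is an approximate version of [14, Corollary 2.16] in which only the *later* nonneighbors of a node matter.

COROLLARY 2.3. *Suppose that the nodes of $G$ can be ordered so that, for every $i$, the graph $G_i$ induced by the nonneighbors $j>i$ of $i$ satisfies $N_+^t(G_i)=\mathrm{STAB}(G_i)$. Then, for $0<\varepsilon\le\frac12$, we have $N_+^m(G)\subseteq(1+\varepsilon)\,\mathrm{STAB}(G)$ with $m=t+O(\varepsilon^{-2})$.*

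*Proof.* Let $A$ be a weighting with $A\le1$ on $\mathrm{STAB}(G)$. By (1), $A_{\ge i}\le1$ on $N_+^t(G)_i$. For $E\in M_+(N_+^t(G))$ it follows that $\frac12E[A]^2\le\sum a_iE[x_iA_{\ge i}]\le E[A]$. So $A\le2$ after one more round, and Lemma 1.6 applies with $p=n$ and $R_i=0$. □

In the other direction, integrality gaps for $N_+$ carry over to $\hat N$. Georgiou, Magen, Pitassi, and Tourlakis [9] construct, for all $m$ and $\eta>0$, a graph with $\alpha(G)\le\eta n$ for which $N_+^m(G)$ contains a point of coordinate sum at least $(\frac12-\eta)n$. By Theorem 1.9(a), such graphs also exist for $\hat N^r$, for every fixed $r$.

**2.c. Limits of the comparison.** Squares are essential in Theorem 1.9. For the complete graph, (7) gives $\sum x_i\le1$ on $\hat N(G)$, whereas $\frac1{m+2}\mathbf 1\in N^m(G)$ by [14, Lemma 2.7].

The next example, a variant of the one in [4], shows that the number of rounds must grow with both $r$ and $1/\varepsilon$.

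PROPOSITION 2.4. *If $0\le m<r/\varepsilon$, there is a packing polytope $P$ with $N_+^m(P)\not\subseteq(1+\varepsilon)\hat N^r(P)$.*

*Proof.* Let $n=m+r$, let $\eta>0$ be small, and impose $\sum_{i\in U}x_i\le m+1-\eta$ for all $U$ of size $m+1$. The point $(1-\eta)\mathbf 1$ stays in $P$ when at most $m$ of its coordinates are changed to 0 or 1. Taking for $E$ the expectations of product distributions, we see by induction that it lies in $N_+^m(P)$.

On the other hand, $\sum x_i\le m$ on $\hat N^r(P)$. This is trivial for $r=0$. For $r\ge1$ it holds, by induction, on every face $x_i=0$ of $\hat N^{r-1}(P)$. For $\gamma>0$, the part of $\hat N^{r-1}(P)$ where $\sum x_i\ge m+\gamma$ thus misses all these faces. It also misses $\mathbf 1$, so $N$ makes it empty, and (7) applies. Finally, $(1-\eta)(m+r)>(1+\varepsilon)m$ for small $\eta$. □

Take $r=1$ here, and consider the covering objective $\sum(1-x_i)$. Its minimum is 1 on $\hat N(P)$ and at most $n\eta$ on $N_+^{n-1}(P)$. So Theorem 1.9 has no counterpart for covering problems, with any factor.

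**3. Cones of set-functions.** We do not know the best bound in Theorem 1.9(a), or whether the dependence on $n$ in part (b) is needed. Both questions have nearly complete answers when $N_+^m$ is replaced by a relaxation built from set-functions.

**3.a. Preliminaries: Moments of weightings.** Write $x^T=\prod_{i\in T}x_i$. Consider the linear functionals $E$ on polynomials of degree at most $2d$ such that

$$E[1]=1,\qquad E[q^2]\ge0\ \ (\deg q\le d),\qquad E[x^T\ell]\ge0\ \ (|T|<d),\tag{8}$$

where $\ell$ runs over the affine functions that are nonnegative on $P$. Let $L_d(P)$ be the set of their vectors $(E[x_i])_i$.

In the language of [14, § 3], the middle condition says that a principal submatrix of $W^f$ is positive semidefinite, where $f(T)=E[x^T]$. For a polytope $P$, the Lasserre relaxation with moment matrix of order $d$ is contained in $L_d(P)$; see [12], [13].

If $E[x^T]>0$, put $E_T[f]=E[x^Tf]/E[x^T]$. We shall always have $d\ge|T|+k+2$, where $k=2h\ge220$ is an even integer chosen later. This makes $E_T$ nonnegative on every product $x^Uq^2=(x^Uq)^2$ that occurs below. In the two lemmas that follow, $E$ stands for any such conditional functional.

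From now on a weighting may have a nonnegative constant term. For weightings $A,B$ we have the identity

$$B^j-A^j-jA^{j-1}(B-A)=(A-B)^2\sum_{l=0}^{j-2}(j-1-l)B^lA^{j-2-l},\tag{9}$$

and $E$ is nonnegative on the right side. In particular, $E[A^j]$ is convex in $A$. It is log-convex in $j$, since $E[A^j(A-c)^2]\ge0$ for all real $c$. Put

$$\pi(E,A)=E[A^{k+1}]/E[A],$$

with the value 0 if $E[A]=0$, in which case the numerator vanishes too. The sets $\{A:\pi(E,A)\le\rho\}$ are closed and convex, and log-convexity gives

$$E[A]^k\le E[A^k]\le\pi(E,A).\tag{10}$$

LEMMA 3.1. *Let $A,B,B'$ be weightings with $E[B^k],E[B'^k]\le E[A^k]/(4k^2)$. Then $E[A^{k-2}(A-B)(A-B')]\ge0$.*

*Proof.* Put $X=hA^{h-1}(A-B)+B^h$, and define $X'$ from $B'$ in the same way. By (9), each of $X-A^h$ and $X'-A^h$ is a square times a polynomial with nonnegative coefficients. Hence $E[XX']\ge E[A^k]$. Also $E[B'^hX]\le E[B'^h(hA^h+B^h)]$, and symmetrically. Therefore

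$$E[(X-B^h)(X'-B'^h)]\ge E[A^k]-hE[A^hB^h]-hE[A^hB'^h]-E[B^hB'^h].$$

By Cauchy–Schwarz, the right side is at least $(\frac12-\frac1{4k^2})E[A^k]$. The left side is $h^2$ times the quantity in the lemma. □

**3.b. A nearly optimal bound.** Reweighting by a power of a linear function is a familiar operation on such functionals (see, for example, Barak, Kothari, and Steurer [2]). We combine it with a formal division of $x$ by that function. This either yields a functional that survives one more round, or points to a coordinate on which it pays to condition.

LEMMA 3.2. *Let $K$ be a packing body such that $K_i\ne\emptyset$ whenever $E[x_i]>0$. Let $A$ be a weighting with $A\le1$ on $\hat N_+(K)$ and $\pi(E,A)>\rho\ge k^4$. Then there are an $i$ with $E[x_i]>0$ and a weighting $A'$ such that either*

(a) *$A'\le1$ on $K_i$ and $\pi(E_i,A')>\rho/k^4$; or*

(b) *$A'\le1$ on $\hat N_+(K_i)$, $\pi(E_i,A')>\rho^{1+1/(2k)}$, and $\rho\le k^{2k}$.*

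*Proof.* (1) By Lemma 1.1 and polarity, $A$ lies in the closed convex hull of the constant 1 and the weightings $B$ without constant term for which $1-B$ is a semidefinite quotient cut. So we may assume that $A$ is one of the latter, say $v(1-A)\in C_+(K)$. Discard the coordinates with $E[x_i]=0$. Then all $a_i\le1$, and after a slight scaling all $a_i<1$.

Among the restrictions of $A$, choose one that maximizes $\pi$. Call it $A$ again, and let $S$ be its support. For $i\in S$, compare $A$ with $A-a_ix_i$. Maximality and (9) give $(k+1)E[x_iA^k]\ge\pi(E,A)E[x_i]$. Put $W=A/(1+4/k)$. Since $4e^4(k+1)\le k^2$,

$$E_i[W^k]\ge4\rho/k^2\ge\sqrt\rho\qquad(i\in S).\tag{11}$$

Assume that (a) fails. Then (10) and (11) give

$$E_i[B^k]\le E_i[W^k]/(4k^2)\tag{12}$$

for all $i\in S$ and all weightings $B$ with $B\le1$ on $K_i$.

(2) Define a functional $Y$ on polynomials of degree at most 2 by

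$$Y[1]=E[W^{k+1}],\quad Y[x_i]=E[x_iW^k],\quad Y[x_ix_j]=E[x_ix_jW^{k-1}]\qquad(i,j\in S,\ i\ne j),$$

and let it vanish on the other monomials. For $f=f_0+\sum f_ix_i$, put $\tilde f=f_0W+\sum_{i\in S}f_ix_i$. Then

$$Y[ff']=E[W^{k-1}\tilde f\tilde f']+\sum_{i\in S}\gamma_if_if'_i,\qquad\gamma_i=E[x_iW^{k-1}(W-1)].\tag{13}$$

By (11) and log-convexity, $\gamma_i\ge0$. Thus $Y$ is nonnegative on squares.

We claim that $Y$ is nonnegative on all of $C_+(K)$. Every affine function that is nonnegative on $K$ is a limit of nonnegative combinations of the $x_j$ and of functions $1-B$, where $B$ is a weighting without constant term and $B\le1$ on $K$. So there are three kinds of products to check.

First, $Y[x_ix_j]\ge0$.

Second, $Y[(1-B)(1-B')]\ge E[W^{k-1}(W-B_S)(W-B'_S)]$. Expand one factor $W$ as a combination of the $x_i$, $i\in S$. By (12), Lemma 3.1 applies to each $E_i$, so this expression is nonnegative.

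Third, consider $x_i(1-B)$ with $i\in S$. Substitute $x_i=1$ in the second factor, and rescale or pass to a limit. We may then suppose that $B$ does not involve $x_i$ and that $B\le1$ on $K_i$. By (9) and (12),

$$Y[x_i(1-B)]=E[x_iW^{k-1}(W-B_S)]\ge E[x_i(W^k-B_S^k)]/k\ge0 .$$

This proves the claim.

(3) It follows that $Y[v(1-A)]\ge0$. By (13),

$$Y[f(1-A)]=-\frac4kY[f]-\sum_{i\in S}a_i\gamma_if_i .$$

This is negative for $f=1$ and nonpositive for $f=x_i$. Since $v$ is a positive constant plus a nonnegative combination of literals, it is positive for some $f=1-x_i$, necessarily with $i\in S$. Fix this $i$, and put

$$\omega=E[W^{k+1}],\qquad\nu_j=E[x_iW^j],\qquad s=\nu_{k+1}/\nu_k,\qquad\Delta=\nu_{k+1}-\nu_k .$$

We have $a_i\gamma_i>\frac4k(\omega-\nu_k)$ and $\omega\ge\nu_{k+1}$. Log-convexity and (11) give $s\ge\rho^{1/(2k)}\ge k^{2/k}$ and $\gamma_i=\nu_k-\nu_{k-1}\le\Delta/s$. Hence

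$$ka_i\Delta>4s(\omega-\nu_k)\ge4s\Delta.\tag{14}$$

In particular $s<k$, and so $\rho\le k^{2k}$.

Let $A'=(A-a_ix_i)/(1-a_i)$. Then $A'\le1$ on $\hat N_+(K_i)$, and $(1-a_i)E[x_iA']\le E[A]$. When $x_i=1$ we have $(1-a_i)(A'-A)=a_i(A-1)$. So (9) gives

$$\frac{(1-a_i)E[x_iA'^{\,k+1}]}{(1+4/k)^{k+1}}\ge(1-a_i)\nu_{k+1}+ka_i\Delta .$$

Since $s\ge k^{2/k}$, we have $k\Delta=k(1-1/s)\nu_{k+1}\ge2\nu_{k+1}$. By (14), the right side above is therefore at least

$$\nu_{k+1}+\tfrac12ka_i\Delta\ge\nu_{k+1}+2s(\omega-\nu_k)=2s\omega-\nu_{k+1}\ge s\omega .$$

Thus $\pi(E_i,A')\ge s\,\pi(E,A)$, and (b) holds. □

THEOREM 3.3. *Let $P$ be a packing body, $r\ge1$, and $0<\varepsilon\le\frac12$. Then $L_d(P)\subseteq(1+\varepsilon)\hat N_+^r(P)$ for some $d=O((r/\varepsilon)\log^2(r/\varepsilon))$. No $d<r/\varepsilon$ has this property for all packing polytopes, even with $\hat N$ in place of $\hat N_+$.*

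*Proof.* Choose an even $k\ge220$ with $(1+\varepsilon)^k\ge k^{4(r+1)}$ and $k=O((r/\varepsilon)\log(r/\varepsilon))$. Let $d$ be a sufficiently large constant multiple of $k\log k$, rounded up. Suppose that the inclusion fails. Then some $E$ satisfies (8) and has $E[A]>1+\varepsilon$, for a weighting $A$ with $A\le1$ on $\hat N_+^r(P)$.

Call $(t,T,q)$, where $q\ge1$, a *state* if $E[x^T]>0$ and there is a weighting $B$ with

$$B\le1\text{ on }\hat N_+^t(P_T),\qquad\pi(E_T,B)>k^{4(t+q)} .$$

By (10), $(r,\emptyset,1)$ is a state.

Given a state with $t\ge1$, apply Lemma 3.2 to $E_T$ and $K=\hat N_+^{t-1}(P_T)$, in the coordinates outside $T$. Its hypothesis holds: if $E_T[x_i]>0$, then $P_{T\cup\{i\}}\ne\emptyset$ by (8), so the incidence vector of $T\cup\{i\}$ lies in $P$ and survives every round.

Alternative (a) leads to the state $(t-1,T\cup\{i\},q)$. Alternative (b) leads to $(t,T\cup\{i\},(1+\frac1{2k})q)$. The latter requires $q\le k/2$, and so it occurs $O(k\log k)$ times. We therefore reach a state with $t=0$ while $|T|+k+2\le d$.

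In this state $B\le1$ on $P_T$. Expanding $B^j$ and using (8), we get $E_T[B^j(1-B)]\ge0$ for $j\le k$. Hence $\pi(E_T,B)\le1$, a contradiction.

For the last assertion, take the polytope of Proposition 2.4 with $m=d$. The product distribution with mean $(1-\eta)\mathbf 1$ satisfies (8). □

Since $\hat N_+^2(K)\subseteq\hat N(N_+(K))$, Lemma 2.1 gives a bound for proof trees that is nearly linear in the logarithm of the size.

COROLLARY 3.4. *Under the hypotheses of Theorem* 2.2, *we have $A\le(1+\varepsilon)b$ on $L_d(P)$ for some $d=O((r/\varepsilon)\log^2(r/\varepsilon))$, where $r=\lfloor\log_2s\rfloor+1$.*

Finally, lower bounds for the Lasserre relaxation of the stable set problem now apply to $\hat N_+$. We use two of them. Barak et al. [1] show that at any level $o(\log n)$ its value on the random graph $G(n,\frac12)$ is $n^{1/2-o(1)}$ with high probability. For every $\eta>0$, the graphs behind Schoenebeck's gap for vertex cover [17] have value at least $(2-\eta)\alpha(G)$ at a level linear in $n$. Theorem 3.3, with $\varepsilon$ fixed, yields the following.

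COROLLARY 3.5. (a) *If $r=o(\log n/(\log\log n)^2)$, then with high probability the maximum of $\sum x_i$ over $\hat N_+^r(G(n,\frac12))$ is at least $n^{1/2-o(1)}$.*

(b) *For every $\eta>0$ there are $c>0$ and arbitrarily large graphs $G$ for which the maximum of $\sum x_i$ over $\hat N_+^r(G)$ is at least $(2-\eta)\alpha(G)$ whenever $r\le cn/\log^2n$.*
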